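# Estimators hardest to outperform on most of the parameter space in multinomial models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes estimators of a high dimensional multinomial parameter have smaller risk than the MLE on most of the simplex. This article asks whether any estimator escapes being outperformed in the same way. None does. With $k$ cells and $n$ observations, the largest proportion of the simplex that an estimator can hold against every rival is $\exp\{-\Theta(k\log(1+n/k))\}$, uniformly in $n$ and $k$. For the binomial it is asymptotically $2/n$. All estimators attaining this value converge to one explicit rule, the posterior mode under the entropic prior $e^{nH(\theta)}$, and this rule is inconsistent.

## 1 Introduction

This article determines how well a multinomial estimator can fare when risk functions are compared by volume. Bhattacharya and Oliver (2019) showed that Bayes estimators with suitable Dirichlet priors have smaller expected squared error than the MLE on nearly all of the parameter space, although the MLE is admissible (Alam, 1979). It is natural to ask whether the winners of that comparison can be outperformed in their turn, and which estimator is the hardest to outperform.

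Let $\lambda$ be the uniform probability measure on the simplex $E_k$, and let $R(d,\theta)$ be the risk of an estimator $d$ based on $n$ observations. Define the *resistance* of $d$, and its largest possible value, by

$$
\rho(d)=\inf_{d'}\lambda\{\theta:R(d,\theta)\le R(d',\theta)\},\qquad \rho^*_{n,k}=\sup_d\rho(d). \tag{1.1}
$$

Thus $1-\rho(d)$ is the supremum of the proportions of $E_k$ on which a single rival is strictly better than $d$.

If parameter values are regarded as voters, (1.1) is the min-max score of voting theory (Simpson, 1969; Caplin and Nalebuff, 1988). It also has the form of the depth of Mizera (2002), with parameter values in place of observations. We have not found it studied for risk functions.

Computing $\rho(d)$ leads to a classical question: how small can the set be on which a polynomial of mean zero is nonnegative? Babenko (1984) solved this problem on the circle. Arestov and Raevskaya (1997) solved it on an interval for a class of weights that includes the uniform one, and Tikhanovtseva (2014) found the order of an ultraspherical version. In high dimensions, Hayakawa, Oberhauser and Lyons (2022) used hypercontractivity for a closely related cubature problem. In these works the weight is given. Here it has to be optimized, while degree and dimension both vary. Geometrically this means locating a Tukey (1975) median in a space of moments. The case of linear functions on the simplex is due to Paindaveine and Van Bever (2017).

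Section 2 shows that only Bayes estimators have positive resistance, and expresses the resistance through the prior.

Section 3 contains the volume calculations. We start with the binomial, where $n\rho^*_{n,2}\to2$ and the optimal estimators have a unique limit (Theorem 3.2). For general $k$ we prove that $\log(1/\rho^*_{n,k})$ is of exact order $k\log(1+n/k)$ (Theorem 3.5). We then show that, for $n\ge k$, the resistance under the uniform prior is roughly the square of the optimum. For fixed $k$, no estimator approaching the MLE uniformly has the optimal order (Theorem 3.6).

Section 4 takes the size of the improvement into account, and Section 5 contains some final remarks. Throughout, $c$ and $C$ denote positive absolute constants whose values may change.

## 2 The multinomial distribution and the depth of a prior

Let $n\ge1$, $k\ge2$ and $E_k=\{\theta\in[0,1]^k:\sum_i\theta_i=1\}$. The vector of counts $x$, with $\sum_i x_i=n$, has probability

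$$
f_x(\theta)=\frac{n!}{x_1!\cdots x_k!}\,\theta^x,\qquad \theta^x=\prod_i\theta_i^{x_i}.
$$

An estimator assigns a point $d(x)\in E_k$ to each $x$, and its risk is $R(d,\theta)=\sum_xf_x(\theta)|d(x)-\theta|^2$.

Write $\Pi[P]=\int P\,d\Pi$. The Bayes estimator for a prior $\Pi$ is $d_\Pi(x)=\Pi[\theta^x\theta]/\Pi[\theta^x]$. It depends only on the action of $\Pi$ on the space $\mathcal P$ of polynomial functions on $E_k$ of degree at most

$$
m=n+1.
$$

Define the *depth* of $\Pi$ by

$$
D(\Pi)=\inf\{\lambda\{P\ge0\}:P\in\mathcal P,\ \Pi[P]\ge0\}.
$$

By subtracting a constant, one may equally require $\Pi[P]=0$. We often use the fact that a nonzero member of $\mathcal P$ vanishes only on a $\lambda$-null set.

**Lemma 2.1.**

1. If $\Pi[\theta^y]>0$ for all monomials $\theta^y$ of degree $m$, then $\rho(d_\Pi)=D(\Pi)$. This hypothesis holds whenever $D(\Pi)>0$.
2. If $\rho(d)>0$, then $d=d_\Pi$ for a prior with compact support in the interior of $E_k$.
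3. If $K\subset E_k$ is compact and $\lambda(E_k\setminus K)<D(\Pi)$, then some prior on $K$ agrees with $\Pi$ on $\mathcal P$.
4. If $\rho(d)>0$, the rivals $d'$ in (1.1) may be restricted to Bayes estimators.

In particular, $\rho^*_{n,k}=\sup_\Pi D(\Pi)$, and the MLE has resistance zero.

*Proof.* For an $\mathbb R^k$-valued function $h$ of $x$, put $Th(\theta)=\sum_xf_x(\theta)\,h(x)\cdot(d(x)-\theta)$. Let $V_d\subset\mathcal P$ be the range of $T$. We have

$$
R(d+\varepsilon h,\theta)-R(d,\theta)=2\varepsilon\,Th(\theta)+\varepsilon^2\sum_xf_x(\theta)|h(x)|^2 .
$$

Where $Th\ge0$, this is nonnegative for all $\varepsilon>0$. Where $Th<0$, it is negative for all small $\varepsilon>0$. Projecting $d+\varepsilon h$ onto $E_k$ does not increase its risk. Hence

$$
\rho(d)=\inf_{P\in V_d}\lambda\{P\ge0\}. \tag{2.1}
$$

This step is the passage to tangent depth in Mizera (2002).

(1) Let $d=d_\Pi$. A linear functional $L$ on $\mathcal P$ annihilates $V_d$ exactly when $L[\theta^x\theta_i]=d_i(x)L[\theta^x]$ for all $x$ and $i$. The prior $\Pi$ satisfies these equations. For any other solution $L$, the ratio $L[\theta^y]/\Pi[\theta^y]$ is therefore unchanged when one unit is moved between two coordinates of $y$, and so is constant. The monomials of degree $m$ span $\mathcal P$, so $L$ is a multiple of $\Pi$. Thus $V_d=\ker\Pi$, and (2.1) gives $\rho(d)=D(\Pi)$. Finally, if $\Pi[\theta^y]=0$ for some $y$, then $P=-\theta^y$ shows that $D(\Pi)=0$.

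(2), (3) Suppose that no member of a subspace $V\subset\mathcal P$ is negative throughout a nonempty compact set $K$. Then some prior on $K$ annihilates $V$. Otherwise the origin could be strictly separated from the convex hull of the image of $K$ under a basis of $V$.

For (2), apply this to $V_d$ and $K=\{\min_i\theta_i\ge\eta\}$, with $\eta>0$ so small that $\lambda(E_k\setminus K)<\rho(d)$. For (3), apply it to $V=\ker\Pi$.

(4) Write $d=d_\Pi$ with $D(\Pi)>0$. The functionals given by priors form a convex subset of $\{L:L[1]=1\}$, and $\Pi$ is an interior point of it. Indeed, a supporting hyperplane would give a nonconstant $P$ with $P\le\Pi[P]$ on $E_k$, forcing $D(\Pi)=0$.

Thus, if $L[1]=0$ and $\varepsilon$ is small, $\Pi+\varepsilon L$ is given by a prior. Its Bayes estimator is $d+\varepsilon h_L+O(\varepsilon^2)$, where

$$
h_L(x)=\frac{L[f_x(\theta)(\theta-d(x))]}{\Pi[f_x]},\qquad L[Th_L]=-\sum_x\Pi[f_x]\,|h_L(x)|^2 .
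$$

If $Th_L=0$, then $h_L=0$, so $L$ annihilates $V_d=\ker\Pi$ and hence $L=0$. By counting dimensions, $L\mapsto Th_L$ maps onto $V_d$. The argument for (2.1) therefore works with these Bayes rivals. ∎

**Corollary 2.2.** For every $n$ and $k$, every estimator is strictly outperformed by another on more than half of $E_k$.

*Proof.* Otherwise some prior has $D(\Pi)\ge1/2$. Let $\mu$ and $v$ be the prior mean and variance of $\theta_1$. The polynomial $-(\theta_1-\mu)^2$ shows that $v>0$, so $0<\mu<1$. The polynomials $\mu-\theta_1$ and $\theta_1(\theta_1-\mu-v/\mu)$ have prior mean zero. Hence $\{\theta_1\le\mu\}$ and $\{\theta_1\ge\mu+v/\mu\}$ both have volume at least $1/2$. This is impossible, since the strip between them has positive volume. ∎

## 3 The proportion of the parameter space an estimator can hold: volume calculations

### 3.1 The case $k=2$

Here we identify the parameter, the counts and the estimate with their first coordinates.

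**Example 3.1.** Let $n=1$. The depth of a mixture of two priors is at least the smaller of their depths, so it suffices to consider priors symmetric about $1/2$. Let $v$ be the variance and $u=\theta-1/2$. The nonzero polynomials of mean zero are the multiples of $u$ and of $(u+a)(u-b)$ with $a,b>0$ and $ab=v$. Minimizing and maximizing the length of $[-a,b]\cap[-\frac12,\frac12]$ gives

$$
D(\Pi)=\min\{2\sqrt v,\ \tfrac12-2v\}.
$$

Hence $\rho^*_{1,2}=\sqrt2-1$, attained by $d(0)=\sqrt2-1$ and $d(1)=2-\sqrt2$. The uniform prior gives resistance $1/3$.

To describe the case of large $n$, let $H(\theta)=-\theta\log\theta-(1-\theta)\log(1-\theta)$. For $p\in[0,1]$, let $g(p)$ maximize the strictly concave function

$$
G_p(\theta)=p\log\theta+(1-p)\log(1-\theta)+H(\theta).
$$

Thus $g(x/n)$ is the posterior mode under the prior density proportional to $e^{nH(\theta)}$. The value $g=g(p)$ is the unique solution in $(0,1)$ of

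$$
p=g+g(1-g)\log\frac g{1-g}.
$$

It increases from $g(0)\approx0.218$ to $g(1)\approx0.782$, and its only fixed point is $1/2$.

**Theorem 3.2.**

1. $\rho^*_{n,2}\le2/n$ for all $n$, and $n\rho^*_{n,2}\to2$.
2. If $n\rho(d_n)\to2$, then $\max_{0\le x\le n}|d_n(x)-g(x/n)|\to0$.

*Proof.* Put $r=\lfloor m/2\rfloor$, so that $r\ge n/2$ and $r\sim n/2$.

*Step 1: the upper bound.* Suppose $D=D(\Pi)>0$. Then $\Pi[q^2]>0$ for every nonzero $q$ of degree at most $r$, so the support of $\Pi$ has at least $r+1$ points. Consider its Gauss formula (Szegő, 1975), with nodes $0\le\tau_0<\dots<\tau_r\le1$ and weights $w_j>0$. It is exact up to degree $2r+1\ge m$.

Let $\omega(\theta)=\prod_j(\theta-\tau_j)$. The polynomial $-\omega^2/\{(\theta-\tau_{j-1})(\theta-\tau_j)\}$ has degree $2r$, vanishes at all nodes, and is positive only on $(\tau_{j-1},\tau_j)$. Therefore

$$
\tau_j-\tau_{j-1}\ge D\qquad(1\le j\le r), \tag{3.1}
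$$

and $D\le1/r$.

*Step 2: the limit of optimal estimators.* In part (2), write $d_n=d_\Pi$, so that $rD\to1$. By (3.1), $\tau_j=j/r+o(1)$ and

$$
|i-j|D\le|\tau_i-\tau_j|\le|i-j|/r+o(1),
$$

uniformly in $i$ and $j$. Use Stirling's formula for the product of the lower bounds, and Riemann sums for that of the upper bounds. This gives, uniformly in $j$,

$$
\frac1r\log|\omega'(\tau_j)|=\int_0^1\log|\tau_j-y|\,dy+o(1)=-H(\tau_j)-1+o(1). \tag{3.2}
$$

Put $v_j=w_j\omega'(\tau_j)^2$. For $i\ne j$, consider the polynomial of degree $2r$

$$
P(\theta)=\frac{\omega(\theta)^2\{D^2/9-(\theta-\tau_i)^2\}}{(\theta-\tau_i)^2(\theta-\tau_j)^2}.
$$

It has $\lambda\{P\ge0\}\le2D/3<D$, so $\Pi[P]<0$. On the other hand, the Gauss formula gives $(\tau_i-\tau_j)^2\,\Pi[P]\ge D^2v_i/9-v_j$. Hence $v_j/v_i\ge D^2/9$ for all $i,j$. Together with (3.2), this yields

$$
\log w_j=\kappa_n+nH(\tau_j)+o(n)
$$

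uniformly in $j$, with $\kappa_n$ independent of $j$.

The estimator $d_n$ is also Bayes for the discrete prior with masses $w_j$ at $\tau_j$. Its posterior masses are proportional to $\exp\{nG_p(\tau_j)+o(n)\}$, where $p=x/n$. Since $G_p''\le-4$, we have $G_p(\theta)\le G_p(g(p))-2(\theta-g(p))^2$. Moreover, some node lies within $o(1)$ of $g(p)\in[g(0),g(1)]$. The posterior mass at distance more than $\delta$ from $g(p)$ is therefore at most $(r+1)e^{-2n\delta^2+o(n)}$, uniformly in $x$. This proves part (2).

*Step 3: a nearly optimal prior.* Fix $\eta\in(0,1/8)$ and let $r$ be large. The symbols $C_\eta$ and $c_\eta$ denote positive constants depending only on $\eta$. Put $\theta(t)=(1-\cos t)/2$ and $y=1/(\eta r)$. For $0\le j\le r$, define $t_j\in(0,\pi)$ and $\zeta_j$ by

$$
\theta(t_j)=\eta+(1-2\eta)j/r,\qquad \zeta_j=(1-y)e^{it_j}.
$$

Let $N=2r+2>m$, and set

$$
\Phi(z)=\prod_j(z-\zeta_j)(z-\bar\zeta_j),\qquad \Phi^*(z)=z^N\Phi(1/z),\qquad B(z)=\frac{z\Phi(z)}{\Phi^*(z)}.
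$$

Take $\Pi$ to be the law of $\theta(t)$ when $t$ has density proportional to $|\Phi(e^{it})|^{-2}$ on $[-\pi,\pi]$.

Write $B(e^{it})=e^{i\varphi(t)}$ with $\varphi(0)=0$. Then

$$
\varphi'(t)=1+\sum_j\{\mathcal K(t-t_j)+\mathcal K(t+t_j)\},
$$

where $\mathcal K$ is the Poisson kernel at radius $1-y$. This kernel is unimodal on $[-\pi,\pi]$, has integral $2\pi$, and satisfies $\mathcal K(s)\le\min\{2/y,\ y/\sin^2(s/2)\}$.

Let $I=\{t\in[0,\pi]:\eta/2\le\theta(t)\le1-\eta/2\}$. On $[0,\pi]\setminus I$ all the points $\pm t_j$ are at circular distance at least $c_\eta$, so $\varphi'\le C_\eta$ there.

For $t\in I$ we have $\sin t\ge\sqrt\eta$. The points $t_j$ within $\eta$ of $t$ are separated by at least $\delta=2(1-2\eta)/\{r(\sin t+\eta)\}$. By unimodality they contribute at most $4/y+2\pi/\delta$ to $\varphi'(t)$. All other terms together contribute at most $C_\eta$. Thus

$$
\varphi'(t)\le(1+C\sqrt\eta)\,\pi r\sin t\;\mathbf 1_I(t)+C_\eta\qquad(0\le t\le\pi). \tag{3.3}
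$$

*Step 4: a family of quadrature formulas.* Let $J$ be the least odd integer with $J\ge\eta^{-2}$. For $a\in[0,\eta]$, put

$$
b_a(z)=B(z)\Big(\frac{z-a}{1-az}\Big)^J,\qquad b_a(e^{it})=e^{i\Psi(t,a)},\qquad \Psi(0,a)=0.
$$

Then $\Psi$ is odd in $t$, the value $\Psi(\pi,a)=(N+1+J)\pi$ is a multiple of $2\pi$, and

$$
0<\partial_t\Psi\le\varphi'+2J,\qquad \partial_a\Psi=\frac{2J\sin t}{|e^{it}-a|^2}. \tag{3.4}
$$

Call $t$ an *$a$-node* if $b_a(e^{it})=-1$. By (3.3) and (3.4), no $a$-node lies within $c_\eta$ of $0$ or $\pi$.

Let $P\in\mathcal P$ have $\Pi[P]=0$, and let $U=\{t\in[0,\pi]:P(\theta(t))\ge0\}$. We claim that $U$ contains an $a$-node for every $a$. This is an instance of Szegő quadrature (Jones, Njåstad and Thron, 1989), and we include the argument.

Put $F(t)=P(\theta(t))/|\Phi(e^{it})|^2$. For $z=e^{it}$,

$$
F\,b_a=\frac{z^{N+1}P\big((2-z-z^{-1})/4\big)}{\Phi^*(z)^2}\Big(\frac{z-a}{1-az}\Big)^J .
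$$

The right side is analytic on the closed unit disc and vanishes at $0$. Hence $\int_{-\pi}^\pi F\,b_a^j\,dt=0$ for $j\ge1$. The same holds for $j\le-1$ by conjugation, and for $j=0$ because $\Pi[P]=0$. Up to a constant factor, these integrals are the Fourier coefficients of the continuous function

$$
\alpha\longmapsto\sum_{t\in(-\pi,\pi]:\ b_a(e^{it})=e^{i\alpha}}\frac{F(t)}{\partial_t\Psi(t,a)},
$$

which therefore vanishes. Taking $\alpha=\pi$ and using the symmetry $t\mapsto-t$ proves the claim.

*Step 5: averaging over the family.* The $a$-nodes in $(0,\pi)$ form finitely many smooth, strictly decreasing functions of $a$. For each $a\in[0,\eta]$, at least one of them lies in $U$. Changing variables along each of these functions gives

$$
\eta\le\int_UW(t)\,dt,\qquad W(t)=\sum_{a\in[0,\eta]:\ t\text{ is an }a\text{-node}}\frac{\partial_t\Psi}{\partial_a\Psi}.
$$

By (3.4), the sum has at most $1+\eta J\sin t/\{\pi(1-\eta)^2\}$ terms. Hence

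$$
W(t)\le(\varphi'(t)+2J)(1+\eta)^2\Big\{\frac1{2J\sin t}+\frac\eta{2\pi(1-\eta)^2}\Big\}.
$$

Now $1/(J\sin t)\le\eta^{3/2}$ on $I$, and $W=0$ within $c_\eta$ of the endpoints. So (3.3) gives

$$
W(t)\le(1+C\sqrt\eta)\,\eta r\,\theta'(t)+C_\eta\qquad(0\le t\le\pi).
$$

We may assume that $\int_U\theta'(t)\,dt=\lambda\{P\ge0\}\le1/r$. Since $\theta'(t)=\frac12\sin t$, the length of $U$ is then at most $Cr^{-1/2}$. Consequently

$$
1\le(1+C\sqrt\eta)\,r\,\lambda\{P\ge0\}+C_\eta r^{-1/2},
$$

uniformly in $P$. Thus $\liminf r\rho^*_{n,2}\ge(1+C\sqrt\eta)^{-1}$. Letting $\eta\to0$ completes the proof. ∎

### 3.2 The case of general $k$

Gauss formulas are no longer available. Instead we localize an arbitrary prior by a positive polynomial kernel carried over from the sphere. Squared kernels with error of order $(k/\ell)^2$ in degree $\ell$ were used on the sphere by Fang and Fawzi (2021). We need the following version of the standard estimate behind them.

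**Lemma 3.3.** Let $w(t)=(1-t)^\alpha(1+t)^\beta$ on $[-1,1]$, where $\alpha,\beta>-1$, and put $A=2+|\alpha|+|\beta|$. For every real $\ell>0$ there is a nonzero polynomial $q$ of degree at most $\ell$ with

$$
\int(1-t)^2q^2w\le(CA/\ell)^4\int q^2w .
$$

*Proof.* If $\ell\le10A$, take $q=1$. Otherwise use the recurrence $tp_j=a_{j+1}p_{j+1}+b_jp_j+a_jp_{j-1}$ of the orthonormal Jacobi polynomials (Szegő, 1975). With $s=2j+\alpha+\beta$,

$$
b_j=\frac{\beta^2-\alpha^2}{s(s+2)},\qquad 4a_j^2=\frac{\{s^2-(\alpha+\beta)^2\}\{s^2-(\alpha-\beta)^2\}}{s^2(s^2-1)}.
$$

For $j\ge\ell/2-2$, both $|b_j|$ and $|a_j-\frac12|$ are at most $CA^2/\ell^2$.

Fix a $C^2$ function $\xi$ that is positive on $(\frac12,1)$ and zero elsewhere, and let $q=\sum_j\xi(j/\ell)p_j$. Then $\int q^2w\ge c\ell$. The second differences of $\xi(j/\ell)$ are at most $C/\ell^2$ in absolute value. Hence $(1-t)q$ has at most $C\ell$ nonzero coefficients in the basis $(p_j)$, each at most $CA^2/\ell^2$ in absolute value. Parseval's identity gives the result. ∎

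**Lemma 3.4.** Let $\nu$ be any probability measure on $E_k$, let $\mu=\nu[1-\theta_k]$, and let $\ell>0$. There is a polynomial $P$ of degree at most $\ell$ with $\nu[P]\ge0$ and

$$
\lambda\{P\ge0\}\le\Big\{C\,\frac k\ell\Big(\mu+\frac{k^2}{\ell^2}\Big)^{1/2}\Big\}^{k-1}.
$$

In particular, one can always achieve $\lambda\{P\ge0\}\le(Ck/\ell)^{k-1}$.

*Proof.* We may assume that $\ell/k$ exceeds a large absolute constant, since otherwise $P=1$ suffices.

Let $v$ be uniform on the unit sphere of $\mathbb R^k$, and let $\mathbb E$ denote expectation over $v$. For a unit vector $u$, write $v=tu+sw$, where $t=u\cdot v$ and $s^2=1-t^2$. The density of $t$ is proportional to $(1-t^2)^{(k-3)/2}$. The vector $w$ is independent of $t$ and uniform on the unit sphere of $u^\perp$, so

$$
\mathbb E\sum_iw_i^4=\frac{3\sum_i(1-u_i^2)^2}{(k-1)(k+1)}\le\frac3k .
$$

Since $s^4\le4(1-t)^2$, Lemma 3.3 gives $q$ of degree at most $\ell/2$ such that

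$$
\mathbb E\,q(t)^2=1,\qquad \mathbb E\,s^4q(t)^2\le\sigma^4,\qquad \sigma=Ck/\ell\le\tfrac12 .
$$

It follows that $\mathbb E\,s^2q(t)^2\le\sigma^2$, and that $\kappa=\mathbb E\,t^4q(t)^2\ge1-2\sigma^2\ge\frac12$.

Let $K_v(\theta)$ be the average of $\kappa^{-1}(u\cdot v)^4q(u\cdot v)^2$ over the $2^k$ choices of sign in $u=(\pm\sqrt{\theta_1},\dots,\pm\sqrt{\theta_k})$. Odd powers of the $u_i$ cancel, so $K_v$ is a polynomial in $\theta$ of degree at most $\ell/2+2$. It is nonnegative on $E_k$, and $\mathbb EK_v(\theta)=1$. Define also

$$
\chi_v(\theta)=\sum_{i=1}^k\frac{(\theta_i-v_i^2)^2}{v_i^2+\sigma^2/k}.
$$

From $tu_i=v_i-sw_i$ we get $t^2(\theta_i-v_i^2)=s^2v_i^2-2sv_iw_i+s^2w_i^2$. Therefore

$$
t^4\chi_v(\theta)\le3\Big(s^4+4s^2+k\sigma^{-2}s^4\sum_iw_i^4\Big).
$$

We also have $1-v_k^2=\sum_{i<k}v_i^2\le2(1-\theta_k)+2s^2$. Hence, for every $\theta\in E_k$,

$$
\mathbb E\,K_v(\theta)\chi_v(\theta)\le48\sigma^2,\qquad \mathbb E\,K_v(\theta)(1-v_k^2)\le2(1-\theta_k)+4\sigma^2 .
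$$

Integrate over $\nu$, and reweight the law of $v$ by the density $\nu[K_v]$. Under the new law,

$$
\frac{\nu[K_v\chi_v]}{48\sigma^2\,\nu[K_v]}+\frac{1-v_k^2}{2\mu+4\sigma^2}
$$

has mean at most $2$. So there is a $v$ with

$$
\nu[K_v]>0,\qquad \nu[K_v\chi_v]\le96\sigma^2\nu[K_v],\qquad 1-v_k^2\le4\mu+8\sigma^2.
$$

Take $P=K_v(96\sigma^2-\chi_v)$. Its degree is at most $\ell/2+4\le\ell$, and $\nu[P]\ge0$. Up to a null set, $\{P\ge0\}$ is contained in $\{\chi_v\le96\sigma^2\}$. In the coordinates $\theta_1,\dots,\theta_{k-1}$, this set lies in an ellipsoid whose squared semi-axes have sum at most $\Sigma=96\sigma^2(4\mu+9\sigma^2)$.

In these coordinates $\lambda$ has density $(k-1)!\le(k-1)^{k-1}$, and the unit ball has volume at most $\{2\pi e/(k-1)\}^{(k-1)/2}$. The inequality of arithmetic and geometric means now gives $\lambda\{P\ge0\}\le(2\pi e\Sigma)^{(k-1)/2}$, as required. ∎

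**Theorem 3.5.** For all $n\ge1$ and $k\ge2$,

$$
e^{-Ck\log(1+n/k)}\le\rho^*_{n,k}\le e^{-ck\log(1+n/k)}. \tag{3.5}
$$

For $n\ge k$ one has, more precisely,

$$
(ck/n)^{k-1}\le\rho^*_{n,k}\le(Ck/n)^{k-1}. \tag{3.6}
$$

*Proof.* *Upper bounds.* Lemmas 2.1 and 3.4 give the upper bound in (3.6). This implies the one in (3.5) when $n\ge C_0k$, for a large absolute constant $C_0$.

For $n<C_0k$ it suffices to prove $D(\Pi)\le e^{-cn}$ for every $\Pi$. Let $j=\lfloor c_1n\rfloor$, where the absolute constant $c_1$ is small enough that $j\le(k-1)/2$. We show that

$$
D(\Pi)\le2e^{-j/4}. \tag{3.7}
$$

Combined with $D(\Pi)\le1/2$, this gives the assertion.

Assume $j\ge1$. Put $S=\theta_1+\dots+\theta_j$, $b=2j/(k-1)$ and $K=\{S\le b\}$. Under $\lambda$, the sum $S$ is distributed as the $j$-th smallest of $k-1$ independent uniform variables. Chernoff's bound gives

$$
\lambda(E_k\setminus K)=\Pr\{\mathrm{Bin}(k-1,b)<j\}\le e^{-j/4}.
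$$

If $D(\Pi)\le e^{-j/4}$ there is nothing to prove. Otherwise, by Lemma 2.1(3), we may assume that $\Pi$ is supported on $K$.

The affine map $\Lambda(\theta)=(\theta_1/b,\dots,\theta_j/b,1-S/b)$ sends $K$ into $E_{j+1}$. The density of $(\theta_1,\dots,\theta_j)$ under $\lambda$ is at most $(k-1)^j$. So the image of $\lambda|_K$ is at most $(2j)^j/j!\le(2e)^j$ times the uniform probability measure on $E_{j+1}$.

Apply Lemma 3.4 on $E_{j+1}$ to the image of $\Pi$, with $\ell=n$, and compose the resulting polynomial with $\Lambda$. We obtain

$$
D(\Pi)\le e^{-j/4}+\{2eC(j+1)/n\}^j .
$$

Since $(j+1)/n\le2c_1$, this proves (3.7) for small enough $c_1$.

*Lower bounds.* These follow from two known results. The centerpoint theorem of Rado (1946) states that for any Borel probability measure on $\mathbb R^M$ there is a point such that every closed halfspace containing it has mass at least $1/(M+1)$.

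Apply it to the law under $\lambda$ of the vector of nonconstant monomials of degree at most $m$ in $\theta_1,\dots,\theta_{k-1}$. The centerpoint lies in the convex hull of the range of this vector, so it is the moment vector of a prior. This prior has

$$
D(\Pi)\ge\binom{n+k}{k-1}^{-1}.
$$

For $n\ge k$ the right side is at least $\{k/(4en)\}^{k-1}$, which proves both lower bounds in that range.

For $n<k$ we use the uniform prior. Let $P\in\mathcal P$ be nonzero, and put $F(u)=\lambda\{|P|\ge u\}$. The comparison lemma of Nazarov, Sodin and Volberg (2001), valid for the uniform law on any convex body, states that $F((4a)^mu)\le F(u)^a$ for $a\ge1$ and $u>0$. Take $a=2$ and use $uF(u)\le\int_0^uF$. With norms taken under $\lambda$, this gives

$$
\|P\|_2^2\le64^m\int_0^\infty2uF(u)^2\,du\le64^m\|P\|_1^2 .
$$

If $\lambda[P]=0$, then $\|P\|_1=2\lambda[P_+]\le2\|P\|_2\,\lambda\{P\ge0\}^{1/2}$. Hence

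$$
D(\lambda)\ge\tfrac14\,64^{-m}. \tag{3.8}
$$

This suffices, because $k\log(1+n/k)\ge n\log2$ for $n\le k$. ∎

### 3.3 Consequences for the usual Bayes estimators

By (3.5) and (3.8), the uniform prior has resistance $e^{-\Theta(n)}$ when $n\le k$, which is optimal up to the constant in the exponent. For larger samples it falls well short.

**Theorem 3.6.**

1. The Bayes estimator for $\mathrm{Dir}(\gamma,\dots,\gamma)$, $\gamma>0$, has resistance at most $\{C(1+k\gamma)/n\}^{2(k-1)}$.
2. For $n\ge k$, the Bayes estimator $d_B$ for the uniform prior satisfies
$$
(ck/n)^{2(k-1)}\le\rho(d_B)\le(Ck/n)^{2(k-1)}.
$$
3. For any estimator $d$, with $\Delta=\max_x|d_k(x)-x_k/n|$,
$$
\rho(d)\le\Big\{C\,\frac kn\Big(\Delta+\frac{k^2}{n^2}\Big)^{1/2}\Big\}^{k-1}.
$$
In particular, if $k$ is fixed and $\Delta\to0$ as $n\to\infty$, then $\rho(d)/\rho^*_{n,k}\to0$.

For $k=2$, the exact value in part (2) follows from Lemma 2.1 and the result of Arestov and Raevskaya (1997).

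*Proof.* (1) Under the prior, $Z=1-\theta_k$ is $\mathrm{Beta}((k-1)\gamma,\gamma)$. Thus $t=1-2Z$ has a Jacobi density with $A\le4+k\gamma$. Lemma 3.3 and the Cauchy–Schwarz inequality give a nonzero polynomial $q$ in $Z$, of degree at most $n/2$, with

$$
\Pi[Zq^2]\le z\,\Pi[q^2],\qquad z=\{C(1+k\gamma)/n\}^2.
$$

Take $P=(z-Z)q^2$, and note that $\lambda\{Z\le z\}\le z^{k-1}$.

(2) Only the lower bound remains. We use the inequality of Brudnyi and Ganzburg (1973). If a measurable subset $\Omega$ of a convex body $V\subset\mathbb R^M$ has relative volume at least $1-\varepsilon>0$, and $\deg P\le m$, then

$$
\sup_V|P|\le T_m\Big(\frac{1+\varepsilon^{1/M}}{1-\varepsilon^{1/M}}\Big)\sup_\Omega|P|,
$$

where $T_m$ is the Chebyshev polynomial.

Take $M=k-1$, $u=k/(2m)\le\frac12$ and $\varepsilon=u^{2(k-1)}$. The Chebyshev factor is at most $\{(1+u)/(1-u)\}^m<e^{2k}$. Hence $|P|\ge e^{-2k}\|P\|_\infty$ on a set of volume at least $\varepsilon$. If $P\ne0$ and $\lambda[P]=0$, then

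$$
\lambda\{P\ge0\}\ge\frac{\|P\|_1}{2\|P\|_\infty}\ge\tfrac12e^{-2k}u^{2(k-1)}\ge(ck/n)^{2(k-1)}.
$$

(3) We may assume that $d=d_\Pi$ as in Lemma 2.1(2). In the Bayesian model, condition on the event that the first $l=\lceil n/2\rceil$ observations all fall in cell $k$. The law $\nu$ of $\theta$ is then proportional to $\theta_k^l\,d\Pi$. Put $\mu=\nu[1-\theta_k]$.

Let $X$ be the full vector of counts. Given the event, $1-d_k(X)$ has mean $\mu$ by the tower property, while $1-X_k/n$ has mean $(n-l)\mu/n\le\mu/2$. Thus $\mu\le2\Delta$.

Let $P$ be given by Lemma 3.4 for $\nu$ and $\ell=n/2$. Then $\theta_k^lP\in\mathcal P$ has nonnegative prior mean and has the sign of $P$ almost everywhere. This proves the bound, and the last assertion follows from (3.6). ∎

## 4 Average size of the improvement

By Theorem 3.5 and Lemma 2.1(4), when $n$ is of order $k$ the estimator $d_B$ is outperformed by another Bayes estimator outside a set of volume $e^{-ck}$. The volume criterion does not record the size of this improvement, and an elementary argument shows that it must be small. The average risk of $d_B$ is (Bhattacharya and Oliver, 2019)

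$$
\bar R=\frac{k-1}{(k+1)(n+k)}.
$$

**Lemma 4.1.** For every estimator $d$,

$$
\int\{R(d_B,\theta)-R(d,\theta)\}_+\,d\lambda\le\frac{3(1+\log k)}k\,\bar R .
$$

Hence $d$ improves on $d_B$ by at least $\varepsilon\bar R$ on a set of volume at most $3(1+\log k)/(\varepsilon k)$.

*Proof.* Write $d(x)-d_B(x)=a(x)u(x)$ with $|u(x)|=1$. Then

$$
|\theta-d_B|^2-|\theta-d|^2=2a\,u\cdot(\theta-d_B)-a^2\le\{u\cdot(\theta-d_B)\}^2 .
$$

The posterior covariance matrix is $\{\operatorname{diag}(d_B)-d_Bd_B^{\mathsf T}\}/(n+k+1)$. So the posterior mean of the right side is at most $\max_id_{B,i}(x)/(n+k+1)$.

By Jensen's inequality, the marginal mean of $\max_id_{B,i}(X)$ is at most $\lambda[\max_i\theta_i]=k^{-1}\sum_{i\le k}1/i$. Since $\bar R\ge1/\{3(n+k)\}$, the first assertion follows. The second is Markov's inequality. ∎

## 5 Final remarks

Being outperformed on most of the parameter space is not peculiar to the MLE. It happens to every estimator, and the proportion that an estimator can hold tends to zero as $n\to\infty$, uniformly in $k$. Optimizing this proportion leads away from sensible procedures: after $n$ failures in $n$ trials, an asymptotically optimal binomial estimator still reports a success probability near $0.218$.

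The case for the uniform prior is better made by the size of its advantage. The average risk of the MLE exceeds $\bar R$ by $(k/n)\bar R$, whereas no rival gains more than $O(k^{-1}\log k)\bar R$ over $d_B$, even if its losses are ignored.

Two questions are left open. Theorem 3.2 identifies the limit of the optimal estimators, but it does not assert that the prior $e^{nH}$ itself attains the constant $2$. For $k\ge3$, we have not determined the sharp constants in (3.6) or the limiting optimal rule.
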